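# The Price of Speed in Monotone Submodular Matching: Query Lower Bounds for Multigraphs and a (1 − 1/e − ε)-Approximation for Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a matroid constraint, a monotone submodular function can be maximized within $1-1/e-\epsilon$ with a nearly linear number of value queries. We prove that this fails for matchings in multigraphs. For multigraphs with $m$ edges, no randomized algorithm making $o(m^2/\log^3 m)$ queries achieves a $0.54$-approximation. Moreover, for every positive integer $k$, no algorithm making $O(m^k)$ queries achieves the ratio $1-1/e-1/(2500k)$, even on bipartite multigraphs. The bounds are unconditional and allow queries to infeasible sets. The hard instances are planar and use parallel edges.

We also give a randomized $(1-1/e-\epsilon)$-approximation algorithm for $b$-matchings in multigraphs excluding a fixed minor, which runs in polynomial time for fixed $b$ and $\epsilon$. Hence, for matchings in planar multigraphs, every constant ratio below $1-1/e$ is attainable in polynomial time, the degree of the polynomial must be $\Omega(1/\epsilon)$, and $1-1/e$ itself is not attainable.

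## 1 Introduction

Matroids and matchings are the two basic constraints under which a linear function can be optimized efficiently. For a monotone submodular objective, the matroid case is well understood. The ratio $1-1/e$ is achievable in polynomial time [3] and cannot be improved [7, 20]. Speed costs almost nothing there, since a nearly linear number of queries gives $1-1/e-\epsilon$. Ene, Nguyen [6] proved this for partition and graphic matroids, and Terao [22] proved it for all matroids.

For matchings and $b$-matchings, the known algorithms trade quality for speed. The greedy algorithm gives $1/3$ [11], and its threshold version gives $1/3-\epsilon$ in nearly linear time [2]. The local search algorithms of Lee, Sviridenko, Vondrák [15] and Feldman, Naor, Schwartz, Ward [8] give $1/2-\epsilon$, with a running time whose exponent grows with $1/\epsilon$. This is still the best published ratio; see [4, 13]. Fujii [12] studied how much can be achieved quickly. For graphs with $n$ vertices and $m$ edges, he obtained $1/4$ in $O(bm)$ time and $2/5-\epsilon$ in $O(b^3mn\log\frac1\epsilon)$ expected time. He asked whether local search with larger neighborhoods can be accelerated as well.

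It has been unclear whether any such trade-off is necessary. To our knowledge, the best published offline hardness for matchings is the bound $1-1/e$ inherited from the cardinality constraint. It leaves open a linear time algorithm with ratio $1-1/e-\epsilon$, and Inamdar [13] gave such an algorithm when the solution size is a constant. Stronger lower bounds hold for one-pass streaming algorithms [9, 16], but they rely on the memory restriction.

We show that a trade-off is necessary. As in [9], we allow parallel edges, so that bipartite matchings are exactly the common independent sets of two partition matroids with unit capacities. We prove three results.

The first is that **no algorithm making $o(m^2/\log^3 m)$ queries achieves the ratio $0.54$ for matchings in multigraphs** (Theorem 4.1). Thus a subquadratic algorithm can exceed the ratio of local search by at most about $0.04$. For bipartite multigraphs the bound is $0.568$. On the same graphs, $\tilde O(m^2)$ queries give $1-1/e-\epsilon$.

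The second is that **$O(m^k)$ queries cannot achieve $1-1/e-1/(2500k)$ for matchings in bipartite multigraphs** (Theorem 5.1). In particular, the problem has no polynomial time $(1-1/e-o(1))$-approximation in the value oracle model. This separates it from the matroid case.

The third is that **$1-1/e-\epsilon$ is achievable in polynomial time for $b$-matchings in $K_h$-minor-free multigraphs, for fixed $h$, $b$ and $\epsilon$** (Theorem 6.1). Our hard instances are planar. The three theorems together therefore identify the approximation threshold for planar multigraphs, and show that no fixed polynomial approaches it.

The lower bounds combine two losses. An instance consists of many small components, each offering a few perfect matchings. An algorithm cannot tell which perfect matching is the right one. It also cannot find the parallel edges that complement each other inside that matching. Under a matroid constraint, it could avoid the second loss by mixing edges from different options. A matching cannot mix them without giving up an edge, so the losses compound.

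The ingredients have precedents. Hiding a small set goes back to Nemhauser, Wolsey [20]. Hiding a random choice in many components follows Mirrokni, Schapira, Vondrák [19] and Vondrák [23]. Alternating cycles are a known obstacle to rounding fractional matchings [5]. Our algorithm uses local distributions, which have been applied to linear objectives on minor-free graphs [18]. It combines them with online optimization under the exponential weighting of [10, 24].

## 2 Preliminaries

### 2.1 Monotone Submodular Functions

Let $E$ be a finite set. We write $S+e$ for $S\cup\{e\}$, and $f_A(S)=f(A\cup S)-f(A)$. A function $f:2^E\to\mathbb R$ is *submodular* if $f_A(e)\ge f_B(e)$ whenever $A\subseteq B$ and $e\notin B$. Equivalently,
$$f(T+e)+f(T+e')\ge f(T)+f(T+e+e')$$
for all $T$ and distinct $e,e'\notin T$. It is *supermodular* if $-f$ is submodular. We call $f$ *valid* if it is submodular, monotone, and $f(\emptyset)=0$. We use two standard facts.

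**Lemma 2.1.** Let $\Psi$ be continuously differentiable on a product of two intervals. Suppose that both partial derivatives are nonnegative and nondecreasing in each variable. If $u$ and $v$ are nonincreasing supermodular set functions with values in these intervals, then $\Psi(u,v)$ is nonincreasing and supermodular.

*Proof.* Put $w=(u,v)$. The decrease of $\Psi(w)$ when $e$ is added to $A$ equals
$$\int_0^1\big\langle \nabla\Psi\big(t\,w(A)+(1-t)\,w(A+e)\big),\; w(A)-w(A+e)\big\rangle\,dt .$$
Both vectors in the inner product are nonnegative, and no coordinate of either increases when $A$ grows. □

**Lemma 2.2.** Let $f$ be valid, and let $R$ be a random subset of $O$ that contains each element of $O$ with probability at least $1-\eta$. Then $\mathbb E f(R)\ge(1-\eta)f(O)$.

*Proof.* Order $O$, and let $w(e)\ge0$ be the marginal value of $e$ with respect to its predecessors. Then $f(O)=\sum_{e\in O}w(e)$, and $f(R)\ge\sum_{e\in R}w(e)$ by submodularity. □

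### 2.2 b-matching Constraints

Let $G=(V,E)$ be a multigraph without loops or isolated vertices, and let $m=|E|$. A *bundle* is the set of all edges joining two given adjacent vertices. The *underlying graph* has one edge for each bundle. A set of edges is a *$b$-matching* if every vertex meets at most $b$ of them, and a *matching* if $b=1$. Let $\mathrm{OPT}$ be the maximum value of a $b$-matching.

An algorithm knows $G$ and accesses a valid function $f$ by querying $f(T)$ for arbitrary sets $T\subseteq E$. It *achieves the ratio $\alpha$* if, on every instance, it returns a $b$-matching of expected value at least $\alpha\,\mathrm{OPT}$. The lower bounds concern $b=1$ and count only the expected number of queries. In the upper bound, a query, an arithmetic operation and drawing a random real number each take unit time.

## 3 Hiding a Matching

Both lower bounds use the same construction. For an integer $q\ge2$, define the following function for $u\ge0$ and $v\in\mathbb R$:
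$$\Psi_q(u,v)=\begin{cases}u\,v^{q-1} & \text{if } u\le v,\\[2pt] a^q,\ \text{ where } a=\max\{0,\,u+(q-1)v\}/q, & \text{if } u\ge v.\end{cases}$$
Its gradient is $(v^{q-1},(q-1)uv^{q-2})$ in the first region and $(a^{q-1},(q-1)a^{q-1})$ in the second. The values and the gradients agree when $u=v$. In each region the gradient is nonnegative and nondecreasing in both variables. Hence Lemma 2.1 applies to $\Psi_q$.

We also put
$$\Phi_q(s)=1-(1-s/q)^q\qquad(0\le s\le q).$$

A *gadget* is a multigraph together with a random *secret* $\omega$, which determines a matching $O^\omega$ of the multigraph. A *layer of order $q$* on the gadget consists of three things:

- valid *public* functions $g_1,\dots,g_q$ with values in $[0,1]$, which do not depend on $\omega$;
- valid *true* functions $g^\omega_1,\dots,g^\omega_q$ with values in $[0,1]$;
- an index $i(\omega)$, uniformly distributed on $\{1,\dots,q\}$, such that $g^\omega_{i(\omega)}(O^\omega)=1$.

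The layer has *leakage* at most $\lambda$ if every fixed edge set $T$ satisfies
$$\Pr[\,g_i^\omega(T)\ne g_i(T)\text{ for some }i\,]\le\lambda .$$

Let $G$ consist of $N$ disjoint copies of the gadget. For $T\subseteq E$, let $T_j$ be its part in the $j$-th copy. The *score* of $T$ in a layer is
$$s(T)=\frac1N\sum_{j=1}^N\sum_{i=1}^q g_i(T_j).$$

**Lemma 3.1.** Suppose that the gadget has one or two layers, each of leakage at most $\lambda$, with orders $q_\ell$ and scores $s_\ell$. Let $p_\ell$ be nonnegative weights of sum one, and suppose that every matching $M$ of $G$ satisfies
$$\sum_\ell p_\ell\,\Phi_{q_\ell}(s_\ell(M))\le\gamma .$$
If an algorithm achieves the ratio $\alpha$ on $G$ with at most $Q$ expected queries, then for every $\delta\in(0,1]$,
$$\alpha\le e^\delta\gamma+2(Q+1)\big(N\lambda+e^{-N\delta^2/2}\big).$$

*Proof.* Give the copies independent secrets $\omega_1,\dots,\omega_N$, and let $O$ be the union of the matchings $O^{\omega_j}$.

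First, consider one layer, of order $q$. Define
$$x(T)=\frac1N\sum_j g^{\omega_j}_{i(\omega_j)}(T_j),\qquad y(T)=\frac1{N(q-1)}\sum_j\sum_{i\ne i(\omega_j)}g^{\omega_j}_i(T_j),$$
and
$$\begin{aligned}f(T)&=(1+\delta/q)^q-\Psi_q\big(1+\delta-x(T),\,1-y(T)\big),\\ \tilde f(T)&=(1+\delta/q)^q-\big(1+(\delta-s(T))/q\big)^q.\end{aligned}$$
Both functions vanish on the empty set and are valid by Lemma 2.1. The function $\tilde f$ does not depend on the secrets. Since $x(O)=1$ and $y(O)\ge0$, we have
$$f(O)\ge1+\delta-\Psi_q(\delta,1)=1.\tag{1}$$
Furthermore,
$$\tilde f(T)=\Big(1+\frac\delta q\Big)^q\Big[1-\Big(1-\frac{s(T)}{q+\delta}\Big)^q\Big]\le e^\delta\,\Phi_q(s(T)).\tag{2}$$

Fix a set $T$. Except with probability $N\lambda$, the true and public functions agree on every $T_j$. In that case $x(T)-y(T)$ equals the average of the variables
$$Z_j=g_{i(\omega_j)}(T_j)-\frac1{q-1}\sum_{i\ne i(\omega_j)}g_i(T_j).$$
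These variables are independent, lie in $[-1,1]$, and have mean zero. By Hoeffding's inequality, their average exceeds $\delta$ with probability at most $e^{-N\delta^2/2}$. If neither bad event occurs, the second case of $\Psi_q$ applies and $x(T)+(q-1)y(T)=s(T)$. Therefore
$$\Pr[f(T)\ne\tilde f(T)]\le N\lambda+e^{-N\delta^2/2}.\tag{3}$$

Next, let $F$ and $\tilde F$ be the $p_\ell$-weighted sums of these functions over the layers. Fix the random bits of the algorithm and run it on $\tilde F$. Its queries and its output $M$ are then fixed sets. If $F$ and $\tilde F$ agree on all of them, the algorithm also returns $M$ on $F$. In that case (1) and (2) give $F(M)/\mathrm{OPT}\le e^\delta\gamma$, where $\mathrm{OPT}$ refers to $F$.

Apply (3) to each of these sets and each layer, and average over the random bits. The probability of any disagreement is at most $2(Q+1)(N\lambda+e^{-N\delta^2/2})$. In that event the ratio obtained is at most one. Hence some choice of the secrets makes the expected ratio at most the claimed bound. □

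## 4 The Quadratic Lower Bound

The gadget is $K_4$ with every edge replaced by a bundle of $d$ edges. Its six bundles form $q=3$ pairs $(A_i,B_i)$, one for each perfect matching of $K_4$. In the bipartite case we start from the 4-cycle instead, and $q=2$. In both cases, every matching lies inside a single set $A_i\cup B_i$.

We need a function for which one pair in $A_i\times B_i$ is much better than the others. Let $\psi(s,t)$ be the symmetric function on pairs of nonnegative integers that vanishes when $\max\{s,t\}\ge5$ and is otherwise given by the left matrix below. Indices start at zero. The right matrix lists $\Delta(s,t)=\psi(s,t)-\psi(s,t+1)$.
$$\psi=\begin{pmatrix}424&212&78&22&5\\212&134&56&17&4\\78&56&34&12&3\\22&17&12&7&2\\5&4&3&2&1\end{pmatrix},\qquad \Delta=\begin{pmatrix}212&134&56&17&5\\78&78&39&13&4\\22&22&22&9&3\\5&5&5&5&2\\1&1&1&1&1\end{pmatrix}.$$
Two properties can be read from the matrices:

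- **(P1)** $\Delta$ is nonnegative and nonincreasing in both arguments.
- **(P2)** $\Delta(s,t)\ge\psi(s+1,t)$ for all $s$ and $t$.

Write $\psi_i(T)=\psi(|T\cap A_i|,|T\cap B_i|)$. The public functions are $g_i=1-\psi_i/424$. They are valid by (P1) and the symmetry of $\psi$.

The secret consists of a uniformly random index $i(\omega)$ and independent uniformly random edges $a\in A_{i(\omega)}$ and $a'\in B_{i(\omega)}$. We put $O^\omega=\{a,a'\}$. The true functions equal the public ones, except that $g^\omega_{i(\omega)}(T)=1$ whenever $O^\omega\subseteq T$.

**Theorem 4.1.** No algorithm making $o(m^2/\log^3m)$ expected queries achieves the ratio $0.54$ for matchings in planar multigraphs. No such algorithm achieves $0.568$ for matchings in bipartite planar multigraphs.

*Proof.* First, we check that the true function with index $i=i(\omega)$ is valid. Let $\chi(T)=0$ if $O^\omega\subseteq T$, and $\chi(T)=\psi_i(T)$ otherwise. This function is nonincreasing. For distinct $e,e'\notin T$, we need
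$$\chi(T)+\chi(T+e+e')\ge\chi(T+e)+\chi(T+e').$$
There are three cases.

- If $T+e+e'$ does not contain $O^\omega$, this is the supermodularity of $\psi_i$.
- If $T+e$ or $T+e'$ contains $O^\omega$, one term on the right is zero and the other is at most $\chi(T)$.
- Otherwise $\{e,e'\}=O^\omega$. The inequality becomes $\psi(s,t)\ge\psi(s+1,t)+\psi(s,t+1)$, which is (P2).

Next, we bound the leakage. The true and public functions differ on $T$ only if $T$ contains $O^\omega$ and has at most four edges in each of $A_{i(\omega)}$ and $B_{i(\omega)}$. Hence we may take $\lambda=16/d^2$.

Every matching $M$ of the gadget satisfies
$$\sum_ig_i(M)\le1-\frac{134}{424}=\frac{145}{212}.$$
Thus Lemma 3.1 applies with one layer and $\gamma=\Phi_q(145/212)$. The two values are
$$\Phi_3\Big(\frac{145}{212}\Big)=1-\Big(\frac{491}{636}\Big)^3<0.53988,\qquad \Phi_2\Big(\frac{145}{212}\Big)=1-\Big(\frac{279}{424}\Big)^2<0.56702 .$$

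Take $\delta=10^{-4}$ and $N=\lceil4\delta^{-2}\ln d\rceil$, so that $m=\Theta(d\log d)$. We obtain
$$\alpha\le e^\delta\gamma+2(Q+1)(16N+1)/d^2 .$$
If $Q=o(m^2/\log^3m)=o(d^2/\log d)$, the last term tends to zero as $d$ grows. Finally, $e^\delta\gamma<0.53994$ for $q=3$, and $e^\delta\gamma<0.56708$ for $q=2$. □

The exponent two is best possible on these graphs. Suppose that every component of a multigraph has at most $c$ vertices, where $c$ is a constant. Regard each nonempty matching of each component as one element, and evaluate a set of elements by applying $f$ to their union. This is a valid function on $O(m^{\lfloor c/2\rfloor})$ elements, and the constraint is a partition matroid. By [6], the ratio $1-1/e-\epsilon$ is achievable with $\tilde O(m^{\lfloor c/2\rfloor})$ queries for fixed $\epsilon$. Our instances have $c=4$.

## 5 A Lower Bound for Every Polynomial

To defeat $O(m^k)$ queries, we hide a larger set in a longer cycle. A matching can mix the two sides of a long cycle at the cost of only one edge. We therefore use two layers, one of which makes that edge too expensive to lose.

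Let $k$ be a positive integer, and let $L=10k$, $C=1000L$ and $d\ge104$. The gadget is a cycle of length $2L$ in which every edge is replaced by a bundle. Each bundle has $d$ edges of each of $C$ colors. The two perfect matchings of the cycle divide the bundles into two *sides* of $L$ bundles each.

The secret consists of a uniformly random side $\sigma^*$, an independent uniformly random color $c^*$, and a matching $O^\omega$. This matching takes one independent uniformly random edge of color $c^*$ from each bundle of side $\sigma^*$.

The first layer has order $2C$, and its secret index is $(\sigma^*,c^*)$. For a side $\sigma$ and a color $c$, let $g_{\sigma,c}(T)$ be the fraction of the bundles of side $\sigma$ in which $T$ has an edge of color $c$. These are coverage functions, and they serve as both the public and the true functions.

The second layer has order two, and its secret index is $\sigma^*$. Let $t_\sigma$ be the number of edges of $T$ on side $\sigma$. The public functions are
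$$g_\sigma(T)=1-\max\Big\{0,\,1-\frac{t_\sigma}{19k}\Big\}^2 .$$
The true function of the side other than $\sigma^*$ is the public one. With $o=|T\cap O^\omega|$, we put
$$g^\omega_{\sigma^*}(T)=1-\frac{\Psi_2\big(10k-o,\;9k-(t_{\sigma^*}-o)\big)}{(19k/2)^2}.$$

**Theorem 5.1.** For every positive integer $k$, no algorithm making $O(m^k)$ expected queries achieves the ratio $1-1/e-1/(2500k)$ for matchings in bipartite planar multigraphs. An algorithm that achieves $1-1/e$ on these multigraphs needs $\exp(\Omega(m^{1/5}))$ expected queries for infinitely many $m$.

*Proof.* First, we check the second layer. Both arguments of $\Psi_2$ are nonincreasing modular functions of $T$, and the first is nonnegative. We have $\Psi_2(10k,9k)=(19k/2)^2$ and $\Psi_2(0,9k)=0$. By Lemma 2.1, the function $g^\omega_{\sigma^*}$ is valid, takes values in $[0,1]$, and equals one on $O^\omega$.

If $o\le k+(t_{\sigma^*}-o)$, the second case of $\Psi_2$ applies and $g^\omega_{\sigma^*}(T)=g_{\sigma^*}(T)$. A disagreement therefore requires both $o\ge k+1$ and $t_{\sigma^*}<2o-k\le19k$. Given $\sigma^*$ and $c^*$, any fixed $k+1$ edges belong to $O^\omega$ with probability at most $d^{-(k+1)}$. Hence the leakage is at most
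$$\binom{19k}{k+1}d^{-(k+1)}\le\lambda:=(52/d)^{k+1}.$$

Next, we bound the scores of a matching $M$ of $G$. Let $z$ be the fraction of the copies in which $M$ is not perfect. Such a copy has at most $L-1$ edges of $M$, so
$$s_1(M)\le1-z/L .$$
A perfect matching of a copy lies on one side, and has $g_1+g_2=1-(9/19)^2=280/361$. Any matching of a copy has $g_1+g_2\le2(t_1+t_2)/(19k)\le380/361$. Therefore
$$s_2(M)\le280/361+z/3 .$$

Let $q=2C$. The function $\Phi_q$ is concave and nondecreasing, and $\Phi_q'(1)=(1-1/q)^{q-1}\ge1/e$. Thus
$$\Phi_q(s_1(M))\le\Phi_q(1)-\frac z{3L}\le1-\frac1e+\frac1{eq}-\frac z{3L}.$$
The function $\Phi_2$ is nondecreasing with slope at most one. Thus
$$\Phi_2(s_2(M))\le1-\Big(\frac{221}{361}\Big)^2+\frac z3\le0.6253+\frac z3 .$$
Choose the weights $p_1=L/(L+1)$ and $p_2=1/(L+1)$. The terms containing $z$ cancel. Since $L/(eq)<0.0002$ and $L+1\le11k$, the weighted sum is at most
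$$1-\frac1e-\frac{0.0066}{L+1}\le\gamma:=1-\frac1e-\frac{0.0006}{k}.$$

Finally, take $\delta=10^{-4}/k$ and $N=\lceil2\delta^{-2}\ln(1/\lambda)\rceil$. Then $e^\delta\gamma\le\gamma+\delta$, and Lemma 3.1 gives
$$\alpha\le1-\frac1e-\frac{0.0005}k+2(Q+1)(N+1)\lambda .$$
If $\alpha\ge1-1/e-1/(2500k)$, it follows that
$$Q+1\ge\frac{\delta}{2(N+1)}\Big(\frac d{52}\Big)^{k+1}.\tag{4}$$
Here $N=\Theta(k^3\log d)$ and $m=2LCdN=\Theta(k^5d\log d)$.

For fixed $k$ and growing $d$, inequality (4) gives $Q\ge m^{k+1-o(1)}$, which proves the first claim. For $d=104$ and growing $k$, it gives $Q\ge2^{\Omega(k)}$ with $m=\Theta(k^5)$, which proves the second. □

Thus the ratio $1-1/e-\epsilon$ needs $m^{\Omega(1/\epsilon)}$ queries. The order of this exponent is correct when the underlying graph has maximum degree two, as it does here. To see this, number the bundles of each component consecutively, and delete those in a uniformly random residue class modulo $\lceil1/\epsilon\rceil$. By Lemma 2.2, this loses at most $\epsilon\,\mathrm{OPT}$ in expectation. The remaining components have $O(1/\epsilon)$ vertices, so the partition matroid at the end of Section 4 gives the ratio $1-1/e-O(\epsilon)$ with $m^{O(1/\epsilon)}$ queries.

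## 6 The Block Rounding Algorithm

We now treat $b$-matchings in multigraphs whose underlying graph has no $K_h$ minor. Such a graph may have large degrees, so it cannot always be cut into small components. We will cut only the bundles that carry substantial weight in a fractional solution. Each remaining bundle is assigned to one of its ends, and it rarely causes a conflict at the other.

We use three known results.

- **Orientation** [17]. There is a positive integer $D=D(h)$ such that every $K_h$-minor-free simple graph has a vertex of degree at most $D$. Removing such vertices repeatedly gives an orientation with out-degrees at most $D$.
- **Partition** [1, 14]. For every $\eta>0$ there is an integer $R=R(h,\eta)$ with the following property. For a $K_h$-minor-free graph, one can sample in polynomial time a vertex partition that separates the ends of each edge with probability at most $\eta$, and in which any two vertices of the same part are at distance at most $R$ in the graph.
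- **Regret** [21, Section 2]. Let $\mathcal P\subseteq[0,1]^K$ be a polytope, and let $\ell_1,\dots,\ell_J$ be any linear functions with coefficients in $[0,\Lambda]$. Let $\mu^j$ maximize $\sum_{i<j}\ell_i(\mu)-\frac{\Lambda\sqrt J}2\|\mu\|_2^2$ over $\mathcal P$. Then every $\nu\in\mathcal P$ satisfies $\sum_j\ell_j(\mu^j)\ge\sum_j\ell_j(\nu)-2K\Lambda\sqrt J$.

Fix such an orientation of the underlying graph, so that each bundle has a *head* and a *tail*. Put
$$\eta=\epsilon/4,\qquad\theta=1-\eta,\qquad\tau=\eta^{2D+1}/(2D),\qquad r=\lceil(1+b/\tau)^{R}\rceil .$$

For a nonempty set $B\subseteq V$ of at most $r$ vertices, let $\mathcal I_B$ be the family of $b$-matchings all of whose edges meet $B$. A point $\mu$ of our polytope $\mathcal P$ consists of a vector $x\in[0,1]^E$ and a probability distribution $\mu_B$ on each $\mathcal I_B$, subject to
$$\sum_{P\ni e}\mu_B(P)=x_e\qquad\text{for every edge $e$ meeting }B .$$
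The number $K$ of coordinates is $m^{O(br)}$. Taking $B=\{v\}$ shows that the edges at $v$ have total $x$-value at most $b$. Every $b$-matching $O$ defines a point $\mu^O\in\mathcal P$, in which $\mu^O_B$ is concentrated on the set of edges of $O$ meeting $B$.

Given $\mu$, call a bundle and its edges *heavy* if the bundle has total $x$-value at least $\tau$, and *light* otherwise. The heavy bundles define a $K_h$-minor-free graph on $V$ with degrees at most $b/\tau$. The parts of its random partition, which we call *blocks*, therefore have at most $r$ vertices.

A block $B$ *owns* the heavy edges with both ends in $B$ and the light edges with head in $B$. Let $F_B$ be the set of edges it owns. These sets are disjoint.

**Algorithm 1** $\mathsf{Round}(\mu)$

1. Sample the partition $\Pi$ of the heavy graph into blocks.
2. Independently for each $B\in\Pi$, draw $P_B$ from $\mu_B$ and a uniform time $t_B\in[0,1]$. Put $X_B=P_B\cap F_B$, and let $T_t=\bigcup\{X_B:t_B\le t\}$.
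3. Obtain $S$ from $T_\theta$ as follows. Delete an edge of $X_B$ if one of its ends is the tail of a light edge in $X_{B'}$ for some $B'\ne B$.
4. Independently draw $t\in[0,\theta]$ with density $e^t/(e^\theta-1)$, and put $T=T_t$.
5. Return $S$, $T$ and the linear function $\ell(\nu)=\sum_{B\in\Pi}\sum_{P\in\mathcal I_B}\nu_B(P)\,f_T(P\cap F_B)$.

**Algorithm 2** Block Rounding

1. Put $\Lambda=m\max_ef(e)$ and $J=\lceil(2Km/\eta)^2\rceil$. If $\Lambda=0$, return $\emptyset$.
2. For $j=1,\dots,J$, compute $\mu^j$ as in the regret bound, and let $(S^j,T^j,\ell_j)=\mathsf{Round}(\mu^j)$.
3. Return the best of $S^1,\dots,S^J$.

**Theorem 6.1.** Fix positive integers $h$ and $b$, and $\epsilon\in(0,1/2)$. On multigraphs whose underlying graph has no $K_h$ minor, the block rounding algorithm runs in polynomial time and returns a $b$-matching of expected value at least $(1-1/e-\epsilon)\,\mathrm{OPT}$.

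*Proof.* The numbers $K$ and $J$ are polynomial in $m$. Each iteration solves a convex quadratic program of polynomial size and makes $O(K)$ queries. This gives the running time. We now analyze one call $\mathsf{Round}(\mu)$.

First, we show that $S$ is a $b$-matching. Suppose that two edges of $S$ at a vertex $v$ have different owners. One of these owners does not contain $v$, so its edge is light and has tail $v$. Step 3 then deletes the other edge, a contradiction. Hence all edges of $S$ at $v$ lie in a single set $X_B$, and there are at most $b$ of them.

Next, we bound the loss in Step 3. Fix $\Pi$. Order the edges of $T_\theta$ by the times of their owners, using a fixed order within each block. Let $w(e)$ be the marginal value of $e$ with respect to its predecessors. Then $f(T_\theta)=\sum_{e\in T_\theta}w(e)$ and $f(S)\ge\sum_{e\in S}w(e)$.

Fix $e\in F_B$, and condition on values of $X_B$ and $t_B$ with $e\in X_B$ and $t_B\le\theta$. At most $2D$ light bundles have their tail at an end of $e$. Let $\mathcal K$ be the set of their owners other than $B$. Let $W$ be the marginal value of $e$ with respect to those predecessors whose owners are not in $\mathcal K$. Then $w(e)\le W$, and $W$ is independent of all choices made for the blocks in $\mathcal K$.

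Whether $e$ is deleted depends only on those choices, and deletion has probability at most $2D\tau$. On the other hand, with probability at least $\eta^{2D}$ every block of $\mathcal K$ has time greater than $\theta$, in which case $w(e)=W$. Consequently,
$$\mathbb E\big[w(e)\,\mathbf 1\{e\text{ is deleted}\}\big]\le2D\tau\,\mathbb E W=\eta\cdot\eta^{2D}\,\mathbb E W\le\eta\,\mathbb E\,w(e).$$
Removing the conditioning and summing over $e$, we obtain
$$\mathbb E f(S)\ge(1-\eta)\,\mathbb E f(T_\theta).\tag{5}$$

We now relate $T_\theta$ to $\ell$. For fixed $\Pi$, put $H(t)=\mathbb E f(T_t)$. Each block contributes to $T_t$ independently with probability $t$, so
$$H'(t)=\sum_{B\in\Pi}\mathbb E f_{T_t\setminus F_B}(X_B)\ge\sum_{B\in\Pi}\sum_{P\in\mathcal I_B}\mu_B(P)\,\mathbb E f_{T_t}(P\cap F_B).$$
The inequality uses the independence of $X_B$ and $T_t\setminus F_B$, followed by submodularity. Since $\int_0^\theta e^t(H'(t)+H(t))\,dt=e^\theta H(\theta)$, averaging over $t$ and $\Pi$ gives
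$$\mathbb E f(T_\theta)\ge(1-e^{-\theta})\,\mathbb E[\ell(\mu)+f(T)].\tag{6}$$

Let $O$ be an optimal $b$-matching, and let $O'$ be the set of its edges that have an owner. By submodularity and monotonicity,
$$\ell(\mu^O)+f(T)=\sum_{B\in\Pi}f_T(O\cap F_B)+f(T)\ge f(O').$$
Every light edge has an owner, and every heavy edge has one with probability at least $1-\eta$. Lemma 2.2 gives
$$\mathbb E[\ell(\mu^O)+f(T)]\ge(1-\eta)\,\mathrm{OPT}.\tag{7}$$

Finally, we combine the iterations. The coefficients of each $\ell_j$ lie in $[0,\Lambda]$, and $\Lambda\le m\,\mathrm{OPT}$. The regret bound holds for every sequence of linear functions. Hence in every execution,
$$\frac1J\sum_j\ell_j(\mu^j)\ge\frac1J\sum_j\ell_j(\mu^O)-\eta\,\mathrm{OPT}.$$
Inequalities (5)–(7) hold in each iteration, conditionally on the earlier ones. Therefore
$$\begin{aligned}\frac1J\sum_j\mathbb E f(S^j)&\ge(1-\eta)(1-e^{-\theta})\,\frac1J\sum_j\mathbb E[\ell_j(\mu^j)+f(T^j)]\\&\ge(1-\eta)(1-e^{-\theta})(1-2\eta)\,\mathrm{OPT}\\&\ge(1-1/e-4\eta)\,\mathrm{OPT}.\end{aligned}$$
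The best of the sets $S^j$ is at least as good as their average, and $4\eta=\epsilon$. □

## 7 Conclusion

For monotone submodular matching in multigraphs, $o(m^2/\log^3 m)$ queries cannot achieve the ratio $0.54$, and every fixed polynomial number of queries stays a constant below $1-1/e$. On minor-free multigraphs, which include the hard instances, polynomial time achieves every constant ratio below $1-1/e$ for fixed $b$.

Three questions are not settled here.

- Our lower bounds use parallel edges and $b=1$. We have not proved them for simple graphs or for a prescribed $b\ge2$.
- They do not rule out a nearly linear time $(1/2-\epsilon)$-approximation, which would be the strongest form of the acceleration sought in [12].
- They also do not rule out a polynomial time $(1-1/e-\epsilon)$-approximation on all graphs for each fixed $\epsilon$. By Theorem 5.1, such an algorithm would need $m^{\Omega(1/\epsilon)}$ queries on multigraphs.
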